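# A Short Proof of the Regret Bound for Continuous Reinforcement Learning with Kernel Density Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit undiscounted reinforcement learning on the state space $[0,1]$ with smooth transition densities. For this problem Lakshmanan, Ortner and Ryabko (2015) bounded the regret of their algorithm UCCRL-KD, with a rate that tends to $\tilde O(T^{2/3})$ in the Lipschitz case as the densities become smoother. We give a short, self-contained proof of their bound, with explicit constants. All random errors are controlled by one inequality, obtained by integrating Hoeffding's lemma over the state space. All remaining terms, including the number of episodes, are controlled by one sum. The argument needs no uniform concentration of the density estimator, no condition on the Fourier transform of the kernel, and no independence of the samples.

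## 1. Introduction

A learner in a continuous state space may never see the same state twice, and so has to pool observations from nearby states. Ortner and Ryabko (2012) combined such pooling with the optimistic algorithms of Jaksch et al. (2010) and Bartlett and Tewari (2009). For $\alpha$-Hölder rewards and transitions on $[0,1]$ they obtained regret $\tilde O(T^{\frac{2+\alpha}{2+2\alpha}})$. Lakshmanan et al. (2015) replaced the histograms of that algorithm by kernel density estimates. Their main result, Theorem 2 of their paper, gives regret $\tilde O(T^{\frac{\beta+\alpha\beta+2\alpha}{\beta+2\alpha\beta+2\alpha}})$ for transition densities of smoothness $\beta$.

Later work has concentrated on other algorithms. Qian et al. (2019) reach the rate of Ortner and Ryabko with an implementable algorithm, treating the pooled samples by martingale methods. Domingues et al. (2021) use smoothing kernels in episodic problems, and Kar and Singh (2025) use adaptive discretization under uniform ergodicity. For the theorem of Lakshmanan et al. we know of no proof besides the original one.

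That proof estimates the densities in the supremum norm. To do so it adapts two results of Vogel and Schettler (2013): a Fourier-analytic bound on the expected supremum, and a concentration inequality around this expectation. It then proves a summation lemma by induction. From earlier papers it imports separate bounds for the reward noise, the episodes with failing confidence intervals, the bias martingale and the number of episodes.

Two observations make most of this unnecessary.

- The algorithm only uses the $L^1$ error on $[0,1]$, which is an *average* of pointwise errors. By Jensen's inequality, an average inherits any exponential moment bound that holds pointwise. Thus the scalar Azuma–Hoeffding argument suffices, and it applies directly to adaptively collected samples.
- Every completed episode contributes at least $1$ to the sum of the normalized confidence widths. This sum therefore pays for the policy changes as well as for the estimation errors and the noise. It is bounded by sorting its terms.

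Apart from textbook analysis and probability, the only result we quote is Hoeffding's lemma. We make no claim to the individual tools. The use of optimism with the Poisson equation comes from the papers above, and the Taylor estimate of the kernel bias is classical (Tsybakov, 2009, Section 1.2). Averaging exponential moments is a standard device, and up to constants Lemma 1 could also be deduced from the Hilbert space inequality of Pinelis (1994). Lemma 2 is a form of the usual pigeonhole argument. Letting one quantity control both confidence widths and policy changes is familiar from linear bandits (Abbasi-Yadkori et al., 2011).

## 2. Setting

Let $M$ be a Markov decision process (MDP) with state space $[0,1]$ and $A$ actions. Playing $a$ in state $s$ yields a reward in $[0,1]$ with mean $r(s,a)$, and a next state with density $p(\cdot|s,a)$. Densities are regarded as functions on $\mathbb R$ that vanish outside $[0,1]$, and $\|g\|_1:=\int_0^1|g(x)|\,dx$. Fix $L>0$, $\alpha\in(0,1]$ and an integer $\kappa\ge0$. The following are assumed for all states $s,s'$ and actions $a$.

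**Assumption 1.** $|r(s,a)-r(s',a)|\le L|s-s'|^\alpha$.

**Assumption 2.** $\|p(\cdot|s,a)-p(\cdot|s',a)\|_1\le L|s-s'|^\alpha$.

**Assumption 3.** *The density $f=p(\cdot|s,a)$ has $\kappa$ derivatives, and $|f^{(\kappa)}(x)-f^{(\kappa)}(y)|\le L|x-y|^\alpha$ for all $x,y\in\mathbb R$.*

We write

$$\beta:=\kappa+\alpha,\qquad \gamma:=\frac{\beta}{2\beta+2}<\frac12 .$$

As in Lakshmanan et al. (2015), each MDP under consideration has an optimal policy $\pi^*$ whose average reward $\rho^*$ does not depend on the initial state, and whose bias $\lambda$ solves the Poisson equation

$$\rho^*+\lambda(s)=r(s,\pi^*(s))+\int\lambda(x)\,p(dx|s,\pi^*(s)). \tag{1}$$

The *bias span* of the MDP is $\sup\lambda-\inf\lambda$. The learner is given an upper bound $H\ge1$ on the bias span of $M$.

Let $s_t,a_t,r_t$ be the state, action and reward at step $t$. The *regret* is $\Delta_T:=\sum_{t=1}^T(\rho^*-r_t)$. We denote by $\mathcal F_t$ the history up to and including the choice of $a_t$, and by $\mathbb E_t$ the expectation over $(r_t,s_{t+1})$ given $\mathcal F_t$.

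## 3. Algorithm

UCCRL-KD takes parameters $n\in\mathbb N$ and $\delta\in(0,1)$ and cuts $[0,1]$ into $n$ intervals of length $1/n$. We call a pair of an interval and an action a *cell*, so there are $nA$ cells. Step $t$ *visits* the cell $c_t$ containing $(s_t,a_t)$. Put

$$\ell_t:=\sqrt{14\log(2nAt/\delta)}\ \ge 3 .$$

The algorithm runs in episodes. Episode $k$ begins at step $t_k$ and proceeds as follows.

1. For each cell $c$, let $N_k(c)$ be the number of visits to $c$ before step $t_k$, or $1$ if there were none. From these visits compute the estimates $\hat r_k(c)$ and $\hat p_k(\cdot|c)$ of Section 3.1.

2. Let $\mathcal M_k$ consist of the MDPs with bias span at most $H$ whose rewards $\tilde r$ and transitions $\tilde p$ satisfy, for every cell $c$ and all $(s,a)\in c$,
$$|\tilde r(s,a)-\hat r_k(c)|\le Ln^{-\alpha}+\tfrac12\,\ell_{t_k}N_k(c)^{-1/2}, \tag{2}$$
$$\|\tilde p(\cdot|s,a)-\hat p_k(\cdot|c)\|_1\le C_0Ln^{-\alpha}+C_1'\,\ell_{t_k}N_k(c)^{-\gamma}. \tag{3}$$

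3. Select $\tilde M_k\in\mathcal M_k$ with the largest optimal average reward, together with its optimal policy $\tilde\pi_k$.

4. Follow $\tilde\pi_k$. End the episode when the cell $c$ about to be visited has already been visited $N_k(c)$ times in this episode.

Like the original paper, we take for granted that the selection in step 3 can be made, measurably, when $\mathcal M_k\neq\emptyset$. We write $\tilde r_k,\tilde p_k,\tilde\rho_k,\lambda_k$ for the rewards, transitions, optimal average reward and bias of $\tilde M_k$. Adding a constant to the bias preserves (1), so we may assume $0\le\lambda_k\le H$. If $\mathcal M_k=\emptyset$, let the policy be arbitrary and put $\lambda_k:=0$.

### 3.1. Kernel Density Estimation

**Assumption 4.** *The kernel $K:\mathbb R\to\mathbb R$ satisfies $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le\kappa$. For finite constants $C_0,C_1,C_2$,*

$$\int|K(u)|\,du\le C_0,\qquad \int|u|^\beta|K(u)|\,du\le C_1,\qquad \sup_u|K(u)|\le C_2 .$$

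The constant $C_1'$ in (3) may be any number with $C_1'\ge C_1L+C_2$. This includes the original choice $C_1L+C_2+C_3/2\pi$, where $C_3$ is the $L^1(\mathbb R)$ norm of the Fourier transform of $K$.

Let $K_h(x):=K(x/h)/h$. With $N$ samples the bandwidth is $h_N:=N^{-1/(2\beta+2)}$, so that

$$h_N^\beta=\frac1{h_N\sqrt N}=N^{-\gamma}. \tag{4}$$

For $N=N_k(c)$ the estimates are

$$\hat r_k(c):=\frac1N\sum_{t<t_k:\,c_t=c}r_t,\qquad \hat p_k(x|c):=\frac1N\sum_{t<t_k:\,c_t=c}K_{h_N}(x-s_{t+1}).$$

## 4. Results

Assumptions 1–4 are in force throughout. The first theorem takes the place of the supremum norm tail bound in the original analysis.

**Theorem 1.** *With probability at least $1-\delta/2$, we have $M\in\mathcal M_k$ for every $k$.*

The second is the regret bound of Lakshmanan et al. (2015, Theorem 2).

**Theorem 2.** *For any $n\in\mathbb N$, with probability at least $1-\delta$, UCCRL-KD satisfies for all $T\ge1$*

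$$\Delta_T\le 24\,C_1'H\sqrt{14\log\tfrac{2nAT}{\delta}}\;(nA)^{\frac{\beta}{2\beta+2}}\,T^{\frac{\beta+2}{2\beta+2}}+4\,C_0HLn^{-\alpha}T. \tag{5}$$

*In particular, for a given horizon $T$ and $n=\big\lceil T^{\frac{\beta}{\beta+2\alpha\beta+2\alpha}}\big\rceil$,*

$$\Delta_T\le 34\,H(C_0L+C_1')\sqrt{14A\log\tfrac{2AT^2}{\delta}}\;T^{\frac{\beta+\alpha\beta+2\alpha}{\beta+2\alpha\beta+2\alpha}}. \tag{6}$$

**Remark 1.** Since $A^\gamma\le\sqrt A$, inequality (5) implies the bound (10) of the original paper with $c=24$ and $c'=4$. The conditions $n\le T$ and $C_3<\infty$ imposed there are not needed.

**Remark 2.** In four places we have stated the setting as the original proof uses it.

(a) The width (3) is the one in their equation (24), from which their regret bound is computed. Their display (2) contains a stray additional logarithm.

(b) We take $H\ge1$, as they do implicitly when absorbing the reward errors into terms proportional to $H$. For $H=0$ the bound would assert that bandit problems cause no regret.

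(c) Their $C_1$ is printed as $\int|u|^\kappa|K(u)|\,du$, but the Taylor remainder in their equation (15) requires the exponent $\beta$. For kernels supported in $[-1,1]$ the printed constant satisfies Assumption 4 as it stands.

(d) Assumption 3 holds on all of $\mathbb R$, which is where their Taylor expansion is applied.

Without (c) or (d) the algorithm itself can break down, because step 3 may have no MDP to select. Section 5.3 gives examples.

## 5. Proofs

### 5.1. Proof of Theorem 1

Hoeffding's lemma (Hoeffding, 1963) states that a random variable $Z\in[-b,b]$ satisfies $\mathbb E\,e^{\theta(Z-\mathbb EZ)}\le e^{\theta^2b^2/2}$ for all real $\theta$. We integrate it over the state space.

**Lemma 1.** *Let $e_t\in\{0,1\}$ be $\mathcal F_t$-measurable, with $\sum_{t\ge1}e_t\le N$ for a fixed $N$. Let $Z_t(x)\in[-b,b]$ be a measurable function of $x\in[0,1]$, the history $\mathcal F_t$ and $(r_t,s_{t+1})$. Then $S:=\sum_te_t(Z_t-\mathbb E_tZ_t)$ satisfies, for all $u>0$,*

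$$\Pr\big\{\|S\|_1>bu\sqrt N\big\}\le2e^{-u^2/2}.$$

*Proof.* Fix $x$ and $\theta\in\mathbb R$. By Hoeffding's lemma, each of the factors

$$\exp\Big(e_t\big[\theta\big(Z_t(x)-\mathbb E_tZ_t(x)\big)-\theta^2b^2/2\big]\Big)$$

has conditional expectation at most $1$ given $\mathcal F_t$. Hence their partial products have expectation at most $1$, and by Fatou's lemma so has the full product. Since $\sum_te_t\le N$, this gives $\mathbb E\,e^{\theta S(x)}\le e^{N\theta^2b^2/2}$. Lebesgue measure on $[0,1]$ is a probability measure, so Jensen's inequality yields

$$\mathbb E\,e^{\theta\|S\|_1}\le\int_0^1\mathbb E\,e^{\theta|S(x)|}\,dx\le\int_0^1\mathbb E\big[e^{\theta S(x)}+e^{-\theta S(x)}\big]\,dx\le2e^{N\theta^2b^2/2}.$$

Now apply Markov's inequality with $\theta=u/(b\sqrt N)$. □

Real random variables are covered as functions constant in $x$. We always take $u=\ell_N$. Applying the lemma once for every $N$ then costs total probability

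$$\sum_{N\ge1}2e^{-\ell_N^2/2}=2\sum_{N\ge1}\Big(\frac{\delta}{2nAN}\Big)^7\le\frac{\delta}{4nA}. \tag{7}$$

**The smoothing error.** Let $f=p(\cdot|s,a)$. Taylor's theorem and Assumption 3 give, for all real $x,y$,

$$\Big|f(x+y)-\sum_{j=0}^\kappa\frac{f^{(j)}(x)}{j!}\,y^j\Big|\le L|y|^\beta. \tag{8}$$

Put $y=-hu$ and integrate against $K(u)\,du$. The terms with $j\ge1$ vanish, leaving

$$|(K_h*f)(x)-f(x)|\le C_1Lh^\beta. \tag{9}$$

We also record that the constants cannot be small. At $x=0$ the Taylor polynomial in (8) is zero, so $f\le L$ on $[0,1]$, and hence $L\ge1$. Moreover $1\le\int|K|\le2C_2+C_1$, by splitting the integral at $|u|=1$. Therefore

$$C_0\ge1,\qquad C_1'\ge\tfrac12. \tag{10}$$

*Proof of Theorem 1.* For each cell $c$ and each $N\ge1$, let $e_t$ indicate that step $t$ is one of the first $N$ visits to $c$. Apply Lemma 1 with $u=\ell_N$ twice:

- to $Z_t=r_t-\frac12$, with $b=\frac12$;
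- to $Z_t(x)=K_{h_N}(x-s_{t+1})$, with $b=C_2/h_N$.

By (7), all the resulting bounds hold together with probability at least $1-\delta/2$. Assume that they do. Fix an episode $k$, a cell $c$ and $(s,a)\in c$, and write $f=p(\cdot|s,a)$. We check (2) and (3) for $M$.

If $c$ was not visited before $t_k$, both estimates are zero. Both errors are then at most $1$, which suffices by (10) and $\ell_{t_k}\ge3$.

Otherwise $c$ was visited $N=N_k(c)\le t_k$ times, always in states within $1/n$ of $s$. Let $\bar r$ and $\bar f$ be the averages of $r(s_t,a)$ and $p(\cdot|s_t,a)$ over these visits. By Assumptions 1 and 2,

$$|\bar r-r(s,a)|\le Ln^{-\alpha},\qquad\|\bar f-f\|_1\le Ln^{-\alpha}.$$

The first application of Lemma 1 gives $|\hat r_k(c)-\bar r|\le\ell_N/(2\sqrt N)$, which proves (2).

In the second application $\mathbb E_tZ_t=K_h*p(\cdot|s_t,a_t)$ with $h=h_N$, so $S/N=\hat p_k(\cdot|c)-K_h*\bar f$. By Fubini's theorem, convolution with $K_h$ increases the $L^1(\mathbb R)$ norm by a factor of at most $C_0$. Together with (9), this gives

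$$\begin{aligned}\|\hat p_k(\cdot|c)-f\|_1&\le\|S\|_1/N+\|K_h*(\bar f-f)\|_1+\|K_h*f-f\|_1\\&\le\frac{C_2\ell_N}{h\sqrt N}+C_0Ln^{-\alpha}+C_1Lh^\beta .\end{aligned}$$

By (4) this proves (3). As the bias span of $M$ is at most $H$, we conclude that $M\in\mathcal M_k$. □

### 5.2. Proof of Theorem 2

#### 5.2.1. A Counting Lemma

Give each step $t$ of episode $k$ the weight $w_t:=N_k(c_t)^{-\gamma}$. Let $W:=\sum_{t=1}^Tw_t$, and let $m$ be the number of episodes begun by step $T$.

**Lemma 2.** *On every trajectory, $\ \max\{\sqrt T,\,m-1\}\le W\le3(nA)^\gamma T^{1-\gamma}$.*

*Proof.* Each weight is at least $T^{-1/2}$, so $W\ge\sqrt T$. In each completed episode $k$ some cell $c$ is visited $N_k(c)$ times, with weight at least $1/N_k(c)$ per visit. Hence $W\ge m-1$.

Let step $t$, in episode $k$, be the $i_t$-th visit to its cell overall. The stopping rule gives $i_t\le2N_k(c_t)$, so $w_t\le(2/i_t)^\gamma$. No value occurs more than $nA$ times among $i_1,\dots,i_T$. The $j$-th smallest of these numbers is therefore at least $j/(nA)$, and

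$$W\le\sum_{j=1}^T\Big(\frac{2nA}{j}\Big)^\gamma\le\frac{2^\gamma}{1-\gamma}(nA)^\gamma T^{1-\gamma}\le3(nA)^\gamma T^{1-\gamma}.\qquad\square$$

#### 5.2.2. Total Regret

For step $t$ in episode $k$ put $G_t:=r_t+\lambda_k(s_{t+1})\in[0,2H]$. Both $k$ and $\lambda_k$ are determined by $\mathcal F_t$. So we may apply Lemma 1, for every $N$, with $Z_t=G_t-H$, $b=H$ and $e_t=\mathbb 1\{t\le N\}$. By (7) and Theorem 1, with probability at least $1-\delta$ we have $M\in\mathcal M_k$ for all $k$, and

$$\sum_{t=1}^T(\mathbb E_tG_t-G_t)\le H\ell_T\sqrt T\quad\text{for all }T. \tag{11}$$

On this event $\rho^*\le\tilde\rho_k$ for all $k$. For a step $t\le T$ in episode $k$, the Poisson equation (1) of $\tilde M_k$ gives

$$\begin{aligned}\rho^*-r_t\le\tilde\rho_k-r_t={}&\Big[\tilde r_k(s_t,a_t)+\int\lambda_k(x)\,\tilde p_k(dx|s_t,a_t)-\mathbb E_tG_t\Big]\\&+\big[\mathbb E_tG_t-G_t\big]+\big[\lambda_k(s_{t+1})-\lambda_k(s_t)\big].\end{aligned}$$

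Here $\mathbb E_tG_t=r(s_t,a_t)+\int\lambda_k(x)\,p(dx|s_t,a_t)$. Both $M$ and $\tilde M_k$ satisfy (2) and (3), and $N_k(c_t)^{-1/2}\le w_t$. Hence the first bracket is at most

$$2(1+C_0H)Ln^{-\alpha}+(1+2C_1'H)\,\ell_Tw_t .$$

The sum of the second brackets is bounded by (11). The third brackets telescope to at most $H$ in each episode. Thus

$$\Delta_T\le2(1+C_0H)Ln^{-\alpha}T+(1+2C_1'H)\,\ell_TW+H\ell_T\sqrt T+Hm .$$

By Lemma 2, $\sqrt T\le W$ and $m\le2W\le\ell_TW$. Using $H\ge1$ and (10), we obtain

$$\Delta_T\le4C_0HLn^{-\alpha}T+8C_1'H\ell_TW,$$

and the upper bound on $W$ gives (5).

The choice of $n$ in (6) is $n=\lceil T^{\gamma/(\alpha+\gamma)}\rceil\le T$. For it, both $n^{-\alpha}T$ and $n^\gamma T^{1-\gamma}$ are at most $\sqrt2\,T^{1-\alpha\gamma/(\alpha+\gamma)}$. This is the power of $T$ in (6), and $24\sqrt2<34$. □

### 5.3. Examples for Remark 2

These examples are not part of the proof. Both have one action and zero rewards, and use the kernel $K(u)=R^{-1}\max\{0,1-|u|/R\}$ with $R\ge1$. In both, $\hat p_k$ has so little mass in $[0,1]$ that no probability distribution satisfies (3).

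**The moment of the kernel.** Let $\kappa=0$, $\alpha=1$, $L=4$ and $n=16$, and let every transition density be $4\min\{x,1-x\}$ on $[0,1]$. The printed constants are $C_0=C_1=1$ and $C_2=C_3/2\pi=1/R$, so $C_1'\le6$. From some episode on, independent of $R$, the width (3) of the most visited cell is below $\frac12$. But $\|\hat p_k(\cdot|c)\|_1\le1/(Rh_N)$, which in that episode is below $\frac12$ if $R$ is large. Then $\mathcal M_k=\emptyset$.

**Smoothness at the endpoints.** Let $\kappa=\alpha=R=1$, and let all transitions be uniform. Their density is smooth on $[0,1]$ but not on $\mathbb R$. A sample falls within $h_N/2$ of an endpoint with probability $h_N$, and then at least $\frac18$ of its kernel mass lies outside $[0,1]$. So for large $N$, with high probability, $\|\hat p_k(\cdot|c)\|_1\le1-h_N/16$. With $n$ as in (6) and $N$ of order $T/n$, the width (3) is only $\tilde O(h_N^2)$. For large $T$, again $\mathcal M_k=\emptyset$.

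## 6. Open Questions

We have treated the one-dimensional theorem, and not the variant for higher dimensions that Lakshmanan et al. (2015) state without a detailed proof. Since the algorithm is unchanged, their questions about it remain. Our argument does not show how to carry out step 3 efficiently, nor how to keep the same rate when $H$ and the smoothness parameters are unknown. It also gives no information on lower bounds.
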